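\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\RR}{\mathcal R}
\newcommand{\wM}{\widetilde M}
\newcommand{\brho}{\overline\rho}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Singular value distributions in the algebra generated by
$\alpha$-Toeplitz sequences: symbols, explicit formulae and remainders}
\author{Claude}
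\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $\alpha$-Toeplitz matrix has entries $a_{r-\alpha s}$, where the integer
$\alpha$ is called the step. Ngondiep, Serra-Capizzano and Sesana found the
singular value distribution of one such sequence when the $a_k$ are the Fourier
coefficients of an integrable function. We extend their theorem to every fixed
polynomial in $\alpha$-Toeplitz matrices and their adjoints, with possibly
different steps and with finite measures as generating data. Square blocks and
several levels are allowed, a step being then an integer matrix that commutes
with the diagonal matrix of the partial sizes. The limit is the distribution of
an explicit operator-valued symbol. For a Toeplitz plus an $\alpha$-Toeplitz
matrix, with scalar integrable generating functions and $|\det\alpha|\ge2$, we
compute it by a scalar recursion. For one level, positive steps and trigonometric
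polynomials, the counting function of the singular values has a uniform remainder
$O(n/\log n)$. This improves to $O(\log^2n)$ when all steps are powers of one
integer, and even then it need not be $o(\log n)$.
\end{abstract}
\noindent{\bf AMS SC:} 15A18, 15B05, 47B35, 46L10.

\section{Introduction}

Given an integer $\alpha$, the $\alpha$-Toeplitz matrix of order $n$ generated by
a function $f$ with Fourier coefficients $a_k$ is
$T_{n,\alpha}(f)=[a_{r-\alpha s}]_{r,s=0}^{n-1}$. We call $\alpha$ the step. The
structure is lost as soon as two steps are combined. For instance, with $n=4$,
the sum of a $2$-Toeplitz and a $3$-Toeplitz matrix reads
\[
\left[\begin{array}{cccc}
a_0+b_0&a_{-2}+b_{-3}&a_{-4}+b_{-6}&a_{-6}+b_{-9}\\
a_1+b_1&a_{-1}+b_{-2}&a_{-3}+b_{-5}&a_{-5}+b_{-8}\\
a_2+b_2&a_{0}+b_{-1}&a_{-2}+b_{-4}&a_{-4}+b_{-7}\\
a_3+b_3&a_{1}+b_{0}&a_{-1}+b_{-3}&a_{-3}+b_{-6}
\end{array}\right].
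\]

Steps $\alpha\ge2$ occur in refinement equations \cite{Dau} and in the grid
transfers of multigrid methods \cite{DSS}. The main theorem of Ngondiep,
Serra-Capizzano and Sesana \cite{NSS} says that, for $\alpha\ge1$ and $F$
continuous with compact support,
\begin{equation}\label{old}
\lim_{n\to\infty}\frac1n\sum_{j=1}^nF\bigl(\sigma_j(T_{n,\alpha}(f))\bigr)
=\Bigl(1-\frac1\alpha\Bigr)F(0)
+\frac1\alpha\int_\T F\Bigl(\sqrt{\LL_\alpha|f|^2}\Bigr)dx .
\end{equation}
Here $\LL_\alpha g(x)=\frac1\alpha\sum_{j=0}^{\alpha-1}g(\frac{x+2\pi j}\alpha)$
and $dx$ has total mass one. Their proof is written out for scalar $f\in L^2$,
and the extensions to $L^1$ and to several levels are outlined. Later work treats
preconditioning by $\alpha$-circulants \cite{ENSS} and conditions for the
eigenvalues of one matrix, or of a product of two, to cluster at zero
\cite{SS,Ngo}.

For $\alpha=1$ much more is known. The distribution theorem holds for generating
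measures \cite{TZ}, for sums of products \cite{Ser}, and for the algebra of
generalized locally Toeplitz (GLT) sequences \cite{GS}, which Barbarino
identified with an algebra of measurable functions \cite{Bar}. The rectangular
GLT theory \cite{BGMS} handles the leading $n\times(n/\alpha)$ part of
$T_{n,\alpha}(f)$ and combinations of such matrices with compatible shapes. It
does not apply to the sum displayed above, to the matrix $T_{n,\alpha}(f)-I$, or
to the Hermitian part of $T_{n,\alpha}(f)$; see Remark \ref{notglt}. The closest
results we know in which different scales are added concern the multiplicative
Toeplitz matrices $[c(r/s)]_{r,s=1}^n$, which involve dilations but no shifts.
Nikolski and Pushnitski \cite{NP} showed that Szeg\H o's formula fails for them,
and Guo, Li and Zhou \cite{GLZ} proved that a limit distribution nevertheless
exists for bounded real symbols.

In this paper (\ref{old}) is extended from one sequence to the algebra generated
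by all of them. We obtain the following.
\begin{itemize}
\item Every fixed polynomial in $\alpha$-Toeplitz matrices and their adjoints,
generated by finite measures, has a singular value distribution, and an
eigenvalue distribution if it is Hermitian. Both are given by an explicit kernel
(Theorem \ref{main}, Corollary \ref{poly}). The steps may differ. Square blocks
and several levels are allowed, with diagonal integer steps for arbitrary partial
sizes and with arbitrary integer matrices as steps for equal partial sizes.
\item After adding the diagonal sampling matrices and taking the closure, the
algebra is identified, modulo sequences distributed as zero, with the operators
affiliated with a finite von Neumann algebra. For one level and all positive
steps, the latter is the hyperfinite $\mathrm{II}_1$ factor, so matrix-valued
symbols of a fixed size cannot replace the kernels (Proposition \ref{factor}).
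\item For scalar $f,h\in L^1$ and $|\det\alpha|\ge2$, the distribution of
$T_{n,1}(h)+T_{n,\alpha}(f)$ is given by a scalar recursion, which reduces to
(\ref{old}) for $h=0$ (Theorem \ref{pencil}).
\item For one level, positive steps and trigonometric polynomials, the counting
functions converge uniformly, with remainder $O(n/\log n)$, or $O(\log^2n)$ if
the steps are powers of one integer (Theorem \ref{rate}).
\end{itemize}

Several ideas are borrowed. The approximation scheme is that of
\cite{Ser,GS,Bar}. Describing a spectral limit by a measured equivalence relation
is standard for sparse graphs \cite{Bor}. The phase space map that we use is a
non-periodic relative of the baker's map quantized in \cite{BV}, and the
untruncated shifts and dilations generate the algebra studied in \cite{Cun}. The
trees of Section \ref{sec:pencil} are of the canopy type \cite{AW}. Section
\ref{sec:rate} uses the almost additivity of counting functions, as in
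\cite{Ele,LMV}, and partitions obtained from a random ordering, as in \cite{CKR}.

Section \ref{sec:tools} collects definitions and tools. The distribution theorem
is proved in Section \ref{sec:main}. Section \ref{sec:pencil} contains the
explicit formula, Section \ref{sec:rate} the remainder estimates, and Section
\ref{sec:end} some open questions.

\section{General definitions and tools}\label{sec:tools}

The number of levels $d$ and the block size $p$ are fixed. The multi-index
$n=(n_1,\dots,n_d)$ runs along a sequence with $\min_jn_j\to\infty$. We put
$\hat n=n_1\cdots n_d$, $G=[0,1)^d$, $\T^d=\mathbb R^d/2\pi\Z^d$ and
$\Lambda_n=\{r\in\Z^d:r/n\in G\}$, where the quotient $r/n$ is taken
componentwise. The Haar measure $dx$ on $\T^d$ has mass one.

A \emph{step} is an integer $d\times d$ matrix $\alpha$ commuting with every
$\diag(n)$ of the sequence. Diagonal matrices, which give the multilevel setting
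of \cite{NSS}, are always steps. If $n_1=\dots=n_d$, every integer matrix is a
step. For a $p\times p$ matrix $\mu$ of finite complex Borel measures on $\T^d$
we set
\[
T_{n,\alpha}(\mu)=[a_{r-\alpha s}]_{r,s\in\Lambda_n},\qquad
a_k=\int e^{-\ii k\cdot x}d\mu(x),
\]
and $|\mu|=\sum_{j,l}|\mu_{jl}|$, $\|\mu\|=|\mu|(\T^d)$. An integrable function
$f$ is identified with $f\,dx$. For a continuous scalar function $\xi$ on
$[0,1]^d$, let $D_n(\xi)=\diag_{r\in\Lambda_n}(\xi(r/n)I_p)$.

\subsection{Distributions and approximation}

Let $M$ be a von Neumann algebra with a faithful normal tracial state $\tau$. The
closed densely defined operators affiliated with $M$ form a $*$-algebra $\wM$.
For $A\in\wM$ define the probability measure $\nu_A$ and the normalized rank by
\[
\int F\,d\nu_A=\tau(F(|A|)),\qquad |A|=(A^*A)^{1/2},\qquad
\rk A=\nu_A((0,\infty)).
\]
For $A=A^*$ define $\nu_A^{\rm eig}$ in the same way, with $A$ in place of $|A|$.
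We have $\nu_{A^*}=\nu_A$, and the usual rank inequalities hold. Put
\begin{equation}\label{rho}
\rho(A)=\inf_{A=R+N}\{\rk R+\|N\|\}
=\inf_{\epsilon\ge0}\{\epsilon+\nu_A((\epsilon,\infty))\}.
\end{equation}
Then $\rho(A-B)$ is a complete metric on $\wM$, it defines convergence in
measure, and $M$ is dense. For these facts see \cite{Nel,FK}.

The notation applies in particular to square matrices with the normalized trace.
There $\nu_A$ is the empirical distribution of the singular values. For matrix
sequences we write $\brho(A_n)=\limsup_n\rho(A_n)$. The relation
$\brho(A_n-B_{n,m})\to0$ as $m\to\infty$ says that $\{B_{n,m}\}$ is an
approximating class of sequences (a.c.s.) for $\{A_n\}$. Convergence of
probability measures always means weak convergence.

\begin{lemma}\label{tools}
Let $A,B,K,K_m\in\wM$, and let $A_n,B_{n,m}$ be matrices of order $p\hat n$.
\begin{itemize}
\item[(a)] $\rho(A)\le2\sqrt{\tau(|A|)}$.
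\item[(b)] For $L>0$, both $\rho(AB)$ and $\rho(BA)$ are at most
$(1+L)\rho(A)+\nu_B((L,\infty))$. They are also at most $2\rho(A)+\rho(B)$.
\item[(c)] If $\nu_{A_n}\to\nu_K$, then $\rho(A_n)\to\rho(K)$.
\item[(d)] If $\rho(K-K_m)\to0$, then $\nu_{K_m}\to\nu_K$. If moreover
$\brho(A_n-B_{n,m})\to0$ and $\nu_{B_{n,m}}\to\nu_{K_m}$ for each $m$, then
$\nu_{A_n}\to\nu_K$. The same holds for $\nu^{\rm eig}$ when all the operators
are self-adjoint.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from (\ref{rho}) and Markov's inequality. For (b), write
$A=R+N$ and $B=R'+N'$ with $\|N'\|\le L$ and $\rk R'=\nu_B((L,\infty))$. Use
$AB=(RB+NR')+NN'$ and its analogue for $BA$. The second bound is the case $L=1$,
since $\nu_B((1,\infty))\le\rho(B)$. Part (c) holds because, by (\ref{rho}),
$|\rho(A_n)-\rho(K)|$ is at most twice the L\'evy distance between $\nu_{A_n}$
and $\nu_K$.

For (d), let $A,B$ be self-adjoint, $B-A=R+N$, and $y=|\mathrm{Im}\,z|>0$. In
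\[
(A-z)^{-1}-(B-z)^{-1}=(A-z)^{-1}R(B-z)^{-1}+(A-z)^{-1}N(B-z)^{-1}
\]
the last term has norm at most $\|N\|/y^2$. The term containing $R$ therefore has
norm at most $2/y+\|N\|/y^2$, and its rank is at most $\rk R$. Hence the
Stieltjes transforms of $\nu^{\rm eig}_A$ and $\nu^{\rm eig}_B$ differ at $z$ by
at most $(2/y+2/y^2)\rho(A-B)$. The self-adjoint statements follow from the
triangle inequality and the continuity theorem for Stieltjes transforms. For
singular values, replace each operator $A$ by
$\left[\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right]$. This preserves
$\rho$, and the new eigenvalue distribution is the symmetrization of $\nu_A$.
\end{proof}

\subsection{Kernels on the phase space}

Fix a set $S$ of nonsingular steps containing the identity, which we denote by
$1$. Let $\Omega=G\times\T^d$, with points $\omega=(t,x)$ and measure
$d\omega=dt\,dx$. For $\alpha\in S$ consider the map
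\begin{equation}\label{map}
(t,x)\longmapsto(\alpha^{-1}t,\alpha^Tx),\qquad t\in G\cap\alpha G .
\end{equation}
Split $\T^d$ into $|\det\alpha|$ Borel sets $E_{\alpha,j}$ on which
$x\mapsto\alpha^Tx$ is injective. The restrictions of (\ref{map}) to
$x\in E_{\alpha,j}$, which we call its branches, are injective and preserve
measure, because the two Jacobians cancel. So the maps (\ref{map}) generate a
measure preserving equivalence relation $\RR$ on $\Omega$ with countable classes.

A \emph{kernel} is a measurable function $K:\RR\to\C^{p\times p}$. It is viewed
as a block matrix $[K(\omega,\omega')]$ on each class, and null sets of classes
are ignored. We use the following result of Feldman and Moore \cite{FM}. The
kernels whose matrices have essentially bounded $\ell^2$ operator norm form a von
Neumann algebra, with faithful normal tracial state
\[
\tau(K)=\frac1p\int_\Omega\tr K(\omega,\omega)\,d\omega .
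\]
It is generated by the bounded diagonal kernels and the indicator functions of
the graphs of the branches. From now on $M$ denotes this algebra.

A measurable function $\Omega\to\C^{p\times p}$ is identified with a diagonal
kernel, and belongs to $\wM$. For $\alpha\in S$ define
\[
V_\alpha\bigl((t,x),(s,y)\bigr)=
\begin{cases}|\det\alpha|^{-1/2}&\text{if }t=\alpha s\text{ and }y=\alpha^Tx,\\
0&\text{otherwise.}\end{cases}
\]
Thus $V_1$ is the identity. For a singular step we put $V_\alpha=0$. A polynomial
in diagonal kernels, the $V_\alpha$ and the $V_\alpha^*$ has finitely many nonzero
entries in each row and column. It is computed by matrix multiplication, also
when the diagonal kernels are unbounded, as one sees by truncating them. For
example, if $g=g(x)$ and $\alpha\in S$, then
\begin{equation}\label{VgV}
V_\alpha^*\,g\,V_\alpha=1_G(\alpha t)\,\LL_\alpha g(x),\qquad
\LL_\alpha g(x)=\frac1{|\det\alpha|}\sum_{\alpha^Ty=x}g(y).
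\end{equation}
In particular $\|V_\alpha\|\le1$.

\section{Singular values of expressions in $\alpha$-Toeplitz matrices}
\label{sec:main}

We shall show that $fV_\alpha$ plays for $T_{n,\alpha}(f)$ the role that $f$
plays for a Toeplitz matrix.

\subsection{Some preparatory results}

\begin{lemma}\label{measure}
For every step $\alpha$ we have $\tau(|T_{n,\alpha}(\mu)|)\le\|\mu\|$. If
$\det\alpha=0$, or if $\mu$ is singular with respect to $dx$, then
$\brho(T_{n,\alpha}(\mu))=0$.
\end{lemma}

\begin{proof}
We have
$T_{n,\alpha}(\mu)=\int[e^{-\ii r\cdot x}e^{\ii\alpha s\cdot x}]_{r,s}\otimes
d\mu(x)$. The rank one matrix in brackets has trace norm $\hat n$, which gives
the inequality.

If $\det\alpha=0$, take $v\in\Z^d\setminus\{0\}$ with $\alpha v=0$. The block
columns $s$ and $s+v$ coincide. Hence the rank is at most
$p\,\#\{s\in\Lambda_n:s+v\notin\Lambda_n\}=o(\hat n)$.

Let $\mu$ be singular. Approximating in $L^1(dx+|\mu|)$ the indicator of a null
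set that carries $|\mu|$, we find scalar trigonometric polynomials $\phi_m$ with
$\int|\phi_m|\,dx\to0$ and $\|(1-\phi_m)\mu\|\to0$. The matrices
$T_{n,\alpha}(\phi_m\mu)$ and $T_{n,1}(\phi_mI_p)T_{n,\alpha}(\mu)$ agree except
in the $o(\hat n)$ rows within distance $\deg\phi_m$ of the boundary of
$\Lambda_n$. By the inequality just proved and Lemma \ref{tools}(a),(b),
\[
\brho(T_{n,\alpha}(\mu))\le2\|(1-\phi_m)\mu\|^{1/2}
+2(1+L)\Bigl(p\int|\phi_m|\,dx\Bigr)^{1/2}+\frac{\|\mu\|}L .
\]
Let $m\to\infty$ and then $L\to\infty$.
\end{proof}

Consider the pairs $(\{D_n(\xi)\},\xi(t)I_p)$ and
$(\{T_{n,\alpha}(f)\},fV_\alpha)$, where $\xi$ is continuous, $\alpha\in S$, and
$f$ is a $p\times p$ trigonometric polynomial. A \emph{polynomial pair} is
obtained from finitely many of these by linear combinations, products and
adjoints, performed simultaneously on the two components.

\begin{lemma}\label{moments}
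If $(\{B_n\},K)$ is a polynomial pair, then $\sup_n\|B_n\|<\infty$ and
$\tau(B_n)\to\tau(K)$. Moreover $\nu_{B_n}\to\nu_K$, and
$\nu^{\rm eig}_{B_n}\to\nu^{\rm eig}_K$ if the $B_n$ and $K$ are self-adjoint.
\end{lemma}

\begin{proof}
For a constant matrix $C$, the matrix $T_{n,\alpha}(Ce^{\ii k\cdot x})$ is the
tensor product of a partial permutation matrix and $C$. This gives the norm
bound. The statements on distributions follow from the convergence of traces by
the method of moments. By linearity, and after factoring out the constant
matrices, it remains to treat $p=1$ and a word $B_n=X_1\cdots X_\ell$. Each
letter $X_j$ is a matrix $T_{n,\alpha}(f)$ with $f=e^{\ii k\cdot x}$, the adjoint
of one, or a matrix $D_n(\xi_j)$. In these three cases put $\gamma_j=\alpha$,
$\alpha^{-1}$, $1$ respectively, and in the first two put $\xi_j=1$. Define
\[
\beta_j=(\gamma_1\cdots\gamma_j)^{-1},\qquad
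w(t)=\prod_{j=1}^\ell(1_G\,\xi_j)(\beta_jt).
\]
The function $w$ is Riemann integrable on $G$.

\emph{The matrix trace.} Let $U_j$ be the untruncated version of $X_j$, indexed
by $\Z^d$, with $U_j=I$ for a letter $D_n(\xi_j)$. Let $U=U_1\cdots U_\ell$.
There is a rational vector $b_j$ such that $U_j(r,s)$ is $1$ if
$r=\gamma_js+b_j$ and $0$ otherwise. So only one path can contribute to the entry
$(r,r)$ of the product, namely $r_0=r$, $r_j=\gamma_j^{-1}(r_{j-1}-b_j)$, and
\[
B_n(r,r)=U(r,r)\prod_{j=1}^\ell(1_G\,\xi_j)(r_j/n).
\]
Since the steps commute with $\diag(n)$, we have $r_j/n=\beta_j(r/n)+o(1)$
uniformly in $r$. Only $o(\hat n)$ of the points $r/n$ lie within $o(1)$ of the
sets $\beta_j^{-1}\partial G$. Therefore
\begin{equation}\label{riemann}
\tau(B_n)=\frac1{\hat n}\sum_{r\in\Lambda_n}U(r,r)\,w(r/n)+o(1).
\end{equation}
In the product of kernels defining $K$, a path starting at $(t,x)$ has first
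coordinates $\beta_1t,\dots,\beta_\ell t$.

\emph{The case $\beta_\ell\ne1$.} Here $U(r,r)\ne0$ confines $r$ to a proper
affine subspace, which contains $o(\hat n)$ points of $\Lambda_n$. Likewise
$K(\omega,\omega)\ne0$ confines $t$ to the null set $\{\beta_\ell t=t\}$. Thus
$\tau(B_n)\to0=\tau(K)$.

\emph{The case $\beta_\ell=1$.} Identify $\ell^2(\Z^d)$ with $L^2(\T^d)$ through
the basis $e^{\ii r\cdot x}$. For the first two kinds of letter, $U_j$ becomes
\[
\phi\mapsto f(x)\,\phi(\alpha^Tx)\qquad\text{and}\qquad
\phi\mapsto\LL_\alpha(\bar f\phi)
\]
respectively. Hence $U\phi(x)$ is a finite weighted sum of values $\phi(x_\ell)$
over paths $x=x_0,x_1,\dots,x_\ell$ in $\T^d$. Lifts to $\mathbb R^d$ satisfy
$x_j=\gamma_j^Tx_{j-1}$ up to $2\pi$ times a rational vector with bounded
denominator. Since $\gamma_1\cdots\gamma_\ell=1$, there is an integer $m\ge1$
such that
\[
U\phi(x)=\sum_{q\in(m^{-1}\Z/\Z)^d}k_q(x)\,\phi(x+2\pi q),
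\]
where the bounded function $k_q(x)$ is the total weight of the paths from $x$ to
$x+2\pi q$. It follows that $U(r,r)=\sum_qe^{2\pi\ii q\cdot r}\int k_q\,dx$.
Splitting (\ref{riemann}) into residue classes modulo $m$, we get
\[
\tau(B_n)\longrightarrow\int_Gw\,dt\int_{\T^d}k_0\,dx .
\]
The paths of the kernel $K$ from $(t,x)$ are the paths $(\beta_jt,x_j)$, provided
that every $\beta_jt$ lies in $G$. The weight of the $j$-th move equals its
weight in $U_j$ multiplied by $|\det\gamma_j|^{-1/2}\xi_j(\beta_jt)$. The
determinants multiply to one. So $K(\omega,\omega)=w(t)k_0(x)$, and the limit
above is $\tau(K)$.
\end{proof}

\subsection{The distribution theorem}

\begin{definition}
A sequence $\{A_n\}$ of matrices of order $p\hat n$ has the symbol $K\in\wM$,
written $\{A_n\}\simeq K$, if there are polynomial pairs $(\{B_{n,m}\},K_m)$
with $\brho(A_n-B_{n,m})\to0$ and $\rho(K-K_m)\to0$ as $m\to\infty$.
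\end{definition}

\begin{theorem}\label{main}
Let $S$ be a set of nonsingular steps containing the identity.
\begin{itemize}
\item[(i)] If $\{A_n\}\simeq K$, then $\nu_{A_n}\to\nu_K$. If the $A_n$ are also
Hermitian, then $K=K^*$ and $\nu^{\rm eig}_{A_n}\to\nu^{\rm eig}_K$.
\item[(ii)] Let $\alpha$ be in $S$ or be a singular step, and let $f\,dx$ be the
absolutely continuous part of $\mu$. Then $\{T_{n,\alpha}(\mu)\}\simeq fV_\alpha$.
\item[(iii)] The sequences having a symbol form the smallest $*$-algebra that is
closed under a.c.s.\ limits and contains all $\{D_n(\xi)\}$ and all
$\{T_{n,\alpha}(\mu)\}$, $\alpha\in S$. The symbol is unique and defines a
$*$-homomorphism of this algebra onto $\wM$. If $\{A_n\}\simeq K$ and
$\{A_n'\}\simeq K'$, then
\begin{equation}\label{iso}
\lim_n\rho(A_n-A_n')=\rho(K-K').
\end{equation}
\item[(iv)] If $\{A_n\}\simeq K$ and $\rk A_n\to\rk K$, then the Moore--Penrose
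inverses satisfy $\{A_n^\dagger\}\simeq K^\dagger$. The rank condition is
automatic when $\rk K=1$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Distributions.} Lemmas \ref{moments} and \ref{tools}(d) give
$\nu_{A_n}\to\nu_K$. The relation $\simeq$ is clearly compatible with linear
combinations and adjoints. Lemma \ref{tools}(c) applied to $A_n-A_n'$ then gives
(\ref{iso}), and with it the uniqueness of the symbol. If the $A_n$ are
Hermitian, uniqueness shows that $K=K^*$. We may then replace $B_{n,m}$ and $K_m$
by their Hermitian parts and apply the same two lemmas. This proves (i).

\emph{Generators.} Let $\alpha\in S$, and let $f_m$ be trigonometric polynomials
tending to $f$ in $L^1$. Lemmas \ref{measure} and \ref{tools}(a),(b) show that
$\brho(T_{n,\alpha}(\mu)-T_{n,\alpha}(f_m))\to0$ and
$\rho((f-f_m)V_\alpha)\to0$. Singular steps are covered by Lemma \ref{measure}.
This proves (ii).

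\emph{Products.} Let $\{A_n\}\simeq K$ and $\{A_n'\}\simeq K'$, with approximants
$B=B_{n,m}$ and $B'=B'_{n,m}$. Then
\[
A_nA_n'-BB'=(A_n-B)A_n'+A_n(A_n'-B')-(A_n-B)(A_n'-B').
\]
By (i) and Lemma \ref{tools}(b), $\brho$ of the first term is at most
$(1+L)\brho(A_n-B_{n,m})+\nu_{K'}([L,\infty))$ for every $L$. It therefore tends
to zero as $m\to\infty$. The second term is treated in the same way, and the
third by the last bound in Lemma \ref{tools}(b). The same estimates hold in
$\wM$, so $\{A_nA_n'\}\simeq KK'$.

\emph{Limits.} Suppose that $\{A_{n,m}\}\simeq K_m$ and
$\brho(A_n-A_{n,m})\to0$. By (\ref{iso}) the $K_m$ form a Cauchy sequence, with
some limit $K\in\wM$. Choosing a polynomial pair within $1/m$ of
$(\{A_{n,m}\},K_m)$, we see that $\{A_n\}\simeq K$. So the algebra is closed. It
is the smallest possible one by the definition of $\simeq$.

\emph{Surjectivity.} The kernels of polynomial pairs form a unital $*$-subalgebra
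of $M$. Its weak closure contains the continuous functions of $t$ and the matrix
trigonometric polynomials in $x$, hence all bounded diagonal kernels. It then
contains the kernels $|\det\alpha|^{1/2}1_{E_{\alpha,j}}V_\alpha$ of the
branches, so it equals $M$. The subalgebra is thus dense in $M$ for the norm
$\tau(|\cdot|^2)^{1/2}$, and by Lemma \ref{tools}(a) it is $\rho$-dense in $\wM$.

Given $K\in\wM$, choose polynomial pairs with $\rho(K-K_m)\le2^{-m}$. By
(\ref{iso}), $\rho(B_{n,m}-B_{n,m+1})\le2^{2-m}$ from the $N_m$-th term of the
sequence of sizes onward, where we may assume $N_1<N_2<\cdots$. Put
$A_n=B_{n,m}$ for the terms numbered $N_m,\dots,N_{m+1}-1$. Then
$\brho(A_n-B_{n,m})\le2^{3-m}$, so $\{A_n\}\simeq K$. This proves (iii).

\emph{Pseudoinverses.} Fix $\epsilon>0$ and let $C_n=A_n^*A_n+\epsilon I$. By
(iii) there is $\{B_n\}\simeq(K^*K+\epsilon)^{-1}$, and $\brho(C_nB_n-I)=0$.
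Since $\|C_n^{-1}\|\le1/\epsilon$, we get $\brho(B_n-C_n^{-1})=0$. With
$R_\epsilon(A)=(A^*A+\epsilon)^{-1}A^*$, it follows that
$\{R_\epsilon(A_n)\}\simeq R_\epsilon(K)$. The inequality
$0\le1/\sigma-\sigma/(\sigma^2+\epsilon)\le\epsilon/\sigma^3$ gives
\[
\rho(A^\dagger-R_\epsilon(A))\le\nu_A((0,\delta])+\epsilon/\delta^3
\qquad(\delta>0).
\]
By (i) and the rank condition,
$\limsup_n\nu_{A_n}((0,\delta])\le\nu_K((0,\delta])$. Take $\epsilon=\delta^4$,
let $\delta\to0$, and use the closure under limits. Finally, (i) always implies
$\liminf_n\rk A_n\ge\rk K$, which gives the last assertion.
\end{proof}

Parts (i)--(iii) yield the announced extension of (\ref{old}).

\begin{corollary}\label{poly}
Let $P$ be a fixed polynomial in $k$ noncommuting variables and their adjoints.
Let $\alpha_1,\dots,\alpha_k$ be steps, and let $\mu_1,\dots,\mu_k$ be finite
$p\times p$ matrix measures with absolutely continuous parts $f_j\,dx$. Put
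\[
A_n=P\bigl(T_{n,\alpha_1}(\mu_1),\dots,T_{n,\alpha_k}(\mu_k)\bigr),\qquad
K=P(f_1V_{\alpha_1},\dots,f_kV_{\alpha_k}).
\]
Then, for every bounded continuous $F$,
\[
\lim_n\frac1{p\hat n}\sum_{j=1}^{p\hat n}F(\sigma_j(A_n))
=\frac1p\int_\Omega\tr\bigl[F(|K|)(\omega,\omega)\bigr]d\omega .
\]
If the $A_n$ are Hermitian, the same holds for the eigenvalues, with $F(K)$ in
place of $F(|K|)$.
\end{corollary}

\subsection{Special cases and observations}

For a single matrix with a nonsingular step, (\ref{VgV}) shows that the modulus
of the symbol is diagonal:
\[
|fV_\alpha|=1_G(\alpha t)\,\bigl(\LL_\alpha(f^*f)(x)\bigr)^{1/2}.
\]
So $\{T_{n,\alpha}(\mu)\}$ has the singular value distribution of this function
on $\Omega$. For $d=p=1$, $\alpha\ge1$ and $\mu=f\,dx$ this is (\ref{old}). For a
non-diagonal step the weight $1/\alpha$ in (\ref{old}) need not become
$1/|\det\alpha|$. For the quincunx step
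$\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, for example, the
set $\{t\in G:\alpha t\in G\}$ has area $1/4$.

\begin{remark}\label{notglt}
For $S=\{1\}$ all kernels are diagonal, and Theorem \ref{main} reduces to the GLT
calculus. A GLT sequence, of any block size, commutes with $\{D_n(\xi)\}$ up to a
sequence distributed as zero. For $d=1$, $\alpha\ge2$ and $\xi(t)=t$, the
commutator of $D_n(\xi)$ and $T_{n,\alpha}(f)$ has the symbol
$(1-1/\alpha)\,t\,fV_\alpha$. Hence the square matrices $T_{n,\alpha}(f)$ do not
form a GLT sequence unless $f=0$.
\end{remark}

The next result shows that symbols of infinite size cannot be avoided.

\begin{proposition}\label{factor}
Let $d=1$, and let $S\ne\{1\}$ consist of positive integers. Then $M$ is
hyperfinite and of type $\mathrm{II}_1$. It is a factor if and only if the
elements of $S$ are not all powers of one integer. For no $q$ is there a unital
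homomorphism from $\wM$ to the $q\times q$ matrix-valued measurable functions on
a probability space.
\end{proposition}

\begin{proof}
By \cite{FM}, $M$ is of type $\mathrm{II}_1$ when almost all classes are
infinite, and its center consists of the bounded invariant scalar functions. The
class of $(t,x)$ contains all the points $(t/\alpha^k,\alpha^kx)$,
$\alpha\in S$, so the first condition holds.

Identify $\T$ with $[0,2\pi)$. Then $\RR$ is contained in the restriction to
$\Omega$ of the orbit relation of the maps
$(t,x)\mapsto(t/\gamma,\gamma x+2\pi c)$ of the plane, with $\gamma>0$ and $c$
rational. These maps form a countable solvable group. So $\RR$ is amenable, and
amenable relations are hyperfinite \cite{CFW}.

Take $\alpha\ge2$ in $S$. The points $(t,x)$ and $(t,x+2\pi j/\alpha^k)$ are
equivalent for all $j$ and $k$, so an invariant function does not depend on $x$.
A function of $t$ is invariant exactly when, as a function of $\log t$, it has
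the periods $\log\beta$, $\beta\in S$. Nonconstant ones exist exactly when these
periods generate a discrete group, that is, when $S$ consists of powers of one
rational number $g>1$. Such a $g$ is an integer, because a positive power of it
is one.

Finally, $M$ contains a unital copy of $\C^{(q+1)\times(q+1)}$. A homomorphism as
in the statement, evaluated at a suitable point, would map this copy unitally
into $\C^{q\times q}$, which is impossible.
\end{proof}

\section{Singular values of Toeplitz plus $\alpha$-Toeplitz matrices}
\label{sec:pencil}

Let $p=1$, and let $\alpha$ be a step with $\Delta=|\det\alpha|\ge2$. The
\emph{height} of $t\in G$ is the largest $k$ such that
$t,\alpha t,\dots,\alpha^kt\in G$. The points of height at least $k$ have measure
at most $\Delta^{-k}$, so the height is finite almost everywhere. Let $w_k$ be
the measure of the set of points of height $k$. If $\alpha$ is diagonal with
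positive entries, then $w_k=(\Delta-1)\Delta^{-k-1}$.

\begin{theorem}\label{pencil}
Let $f,h\in L^1(\T^d)$ be scalar, let $|\det\alpha|\ge2$, and let $\nu$ be the
limit distribution of the singular values of $A_n=T_{n,1}(h)+T_{n,\alpha}(f)$.
For $u>0$ define functions on $\T^d$ by
\[
c_0=u,\qquad c_{k+1}=u+\LL_\alpha\Bigl(\frac{|f|^2c_k}{c_k+|h|^2}\Bigr).
\]
Then
\begin{equation}\label{logdet}
\lim_n\frac1{\hat n}\log\det\Bigl(I+\frac{A_n^*A_n}u\Bigr)
=\int\log\Bigl(1+\frac{\sigma^2}u\Bigr)d\nu(\sigma)
=\sum_{k=0}^\infty w_k\int_{\T^d}\log\frac{c_k+|h|^2}u\,dx .
\end{equation}
These quantities are finite and, as $u$ varies, they determine $\nu$.
\end{theorem}

\begin{proof}
Put $\Phi(\sigma)=\log(1+\sigma^2/u)$. By Lemma \ref{measure} the first moments
of the $\nu_{A_n}$ are bounded, and $\Phi(\sigma)=o(\sigma)$ at infinity. So
$\Phi$ is uniformly integrable, which gives the first equality and the
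finiteness. Differentiating $\int\Phi\,d\nu$ in $u$ yields the Stieltjes
transform $\int(u+\sigma^2)^{-1}d\nu$, which determines $\nu$.

We have $\nu=\nu_K$ with $K=h+fV_\alpha$. Give $(s,y)\in\Omega$ the height of
$s$. If this height is positive, call the $\Delta$ points $(\alpha s,x)$ with
$\alpha^Tx=y$ its children. Their height is one less, and every point has at most
one parent. A row of $K$ has nonzero entries only on the diagonal and in the
column of the parent. Hence the diagonal entry of $K^*K$ at a point $(s,y)$ of
height $k$ is
\[
|h(y)|^2+1_{\{k\ge1\}}\,\LL_\alpha|f|^2(y).
\]
The other nonzero entries of $K^*K$ join a point to a child $(\alpha s,x)$, and
have squared modulus $|h(x)f(x)|^2/\Delta$.

Let $P_m$ be the indicator of the points of height at most $m$, and let
$H=u+P_mK^*KP_m$. On these points $H$ is a direct sum of positive definite
matrices indexed by finite trees, and elsewhere it equals $u$. Apply Gaussian
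elimination to each tree in order of increasing height. Eliminating a point
changes only the diagonal entry of its parent. So the pivot at a point $(s,y)$ of
height $k$ is $\pi_k(y)$, where
\[
\pi_0=u+|h|^2,\qquad
\pi_{k+1}=u+|h|^2+\LL_\alpha\Bigl(|f|^2-\frac{|fh|^2}{\pi_k}\Bigr).
\]
By induction, $\pi_k=c_k+|h|^2$.

On each tree, the diagonal entries of $\log(H/u)$ and the numbers
$\log(\pi_k/u)$ are nonnegative and have the same sum, namely the logarithm of
the determinant of that block of $H/u$. Since $\RR$ preserves measure, averaging
a nonnegative function over these finite trees does not change its integral.
Therefore
\[
\int\Phi\,d\nu_{KP_m}=\tau(\log(H/u))
=\sum_{k=0}^mw_k\int_{\T^d}\log(\pi_k/u)\,dx .
\]
Now $\rho(K-KP_m)\le\tau(1-P_m)\to0$. Hence $\nu_{KP_m}\to\nu$ and
$\liminf_m\int\Phi\,d\nu_{KP_m}\ge\int\Phi\,d\nu$. On the other hand
$\nu_{KP_m}((\epsilon,\infty))\le\nu((\epsilon,\infty))$ for all $\epsilon\ge0$,
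because $\|P_m\|\le1$. As $\Phi$ is increasing,
$\int\Phi\,d\nu_{KP_m}\le\int\Phi\,d\nu$. The second equality follows.
\end{proof}

For $h=0$ we have $c_k=u+\LL_\alpha|f|^2$ for all $k\ge1$, and (\ref{logdet})
gives back (\ref{old}).

\begin{example}
Let $d=1$, $\alpha\ge2$ and $h=-1$. Assume that $\LL_\alpha|f|^2=1$, the
condition satisfied by orthonormal wavelet filters. Then the $c_k$ do not depend
on $f$, so we may compute $\nu$ with $f=1$. Apart from the index $0$, the matrix
$T_{n,\alpha}(1)-I$ splits into bidiagonal blocks along the chains
$r,\alpha r,\alpha^2r,\dots$ with $\alpha\nmid r$. There are
$n(\alpha-1)^2\alpha^{-m-1}+O(1)$ chains of length $m$, and such a block has the
singular values $\sigma_{m,j}=2\sin\frac{(2j-1)\pi}{4m+2}$, $1\le j\le m$. Thus,
for every such filter, the singular values of $T_{n,\alpha}(f)-I$ have the limit
distribution
\[
\nu=(\alpha-1)^2\sum_{m\ge1}\alpha^{-m-1}\sum_{j=1}^m\delta_{\sigma_{m,j}} .
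\]
It is purely atomic, and its atoms are dense in $[0,2]$.
\end{example}

\section{Remainder estimates}\label{sec:rate}

In this section $d=1$, and $A_n$ and $K$ are as in Corollary \ref{poly}. The
steps belong to a finite set $S$ of positive integers, and the generating data
are $p\times p$ trigonometric polynomials of degree at most $b$. For
$\lambda\ge0$ put
\[
\NN_n(\lambda)=\#\{j:\sigma_j(A_n)\le\lambda\},\qquad
\NN(\lambda)=p\,\nu_K([0,\lambda]).
\]
Implied constants may depend on $P$, $S$, $p$ and $b$, but never on $\lambda$,
which we usually omit.

\subsection{Diagrams}

A \emph{diagram} is a finite set $X$ with a partial injection of $X$ into itself
for each label $(\alpha,c)$, where $\alpha\in S$, $c\in\Z$ and $|c|\le b$. The
individual assignments are called arrows. Let $\Pi_{\alpha,c}$ be the
corresponding partial permutation matrices. In the expression for $A_n$, replace
each $T_{n,\alpha}(\sum_ca_ce^{\ii cx})$ by $\sum_c\Pi_{\alpha,c}\otimes a_c$.
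Let $N(X)$ be the number of singular values of the resulting matrix in
$[0,\lambda]$. The set $\Lambda_n$ with the arrows $s\mapsto\alpha s+c$ is a
diagram, and $N(\Lambda_n)=\NN_n$.

The function $N$ is invariant under isomorphisms and additive over disjoint
unions. \emph{Deleting one arrow or one point changes $N$ by $O(1)$.} Indeed,
deleting an arrow, or all the arrows at a point, is a perturbation of bounded
rank, and an isolated point contributes $p$ singular values.

Intervals below are closed on the left and open on the right. Let $\Gamma$ be a
finite set of positive integers and $J$ a bounded interval. The diagram
$X(\Gamma,J)$ has the points $(\gamma,s)$ with $\gamma\in\Gamma$ and
$s\in\gamma J\cap\Z$. It has the arrow
$(\gamma,s)\mapsto(\alpha\gamma,\alpha s+c)$, labelled $(\alpha,c)$, whenever
both ends are points.

\begin{lemma}\label{additive}
There is a function $\phi_\Gamma(\lambda)$ such that
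\[
N(X(\Gamma,J))=|J|\,\phi_\Gamma+O\Bigl(\sum_{\gamma\in\Gamma}\gamma\Bigr).
\]
If $J$ has integer endpoints, the error is $O(\#\Gamma)$. The constants do not
depend on $\Gamma$ or $J$.
\end{lemma}

\begin{proof}
Cut $J$ at a point $y$. An arrow between the two resulting diagrams starts at a
point $(\gamma,s)$ with $|s-\gamma y|\le b$, so there are $O(\#\Gamma)$ such
arrows. Moreover $(\gamma,s)\mapsto(\gamma,s+\gamma)$ is an isomorphism from
$X(\Gamma,J)$ to $X(\Gamma,J+1)$. Hence $u_j=N(X(\Gamma,[0,j)))$ satisfies
$|u_{j+l}-u_j-u_l|\le C\#\Gamma$. Fekete's lemma, applied to
$u_j\pm C\#\Gamma$, shows that $\phi_\Gamma=\lim u_j/j$ exists and that
$|u_j-j\phi_\Gamma|\le C\#\Gamma$. This settles the case of integer endpoints.

In general, rounding the endpoints down adds or deletes at most $2\sum\gamma$
points and changes $|J|$ by less than one. Since
$0\le\phi_\Gamma\le p\sum\gamma$, the lemma follows.
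\end{proof}

\subsection{Uniform convergence of the counting functions}

\begin{theorem}\label{rate}
For one level, positive steps and trigonometric polynomials,
\[
\sup_{\lambda\ge0}|\NN_n(\lambda)-n\NN(\lambda)|=O(n/\log n).
\]
If all the steps are powers of one integer $g\ge2$, the bound improves to
$O(\log^2n)$.
\end{theorem}

\begin{proof}
By right continuity it suffices to consider the continuity points of $\NN$. At
those points $\NN_n/n\to\NN$, by Corollary \ref{poly}.

\emph{Powers of one integer.} Let $\Gamma_k=\{1,g,\dots,g^k\}$. Deleting the $j$
points with $\gamma=1$ from $X(\Gamma_{k+1},[0,j))$ leaves a copy of
$X(\Gamma_k,[0,gj))$. So $\phi_{\Gamma_{k+1}}=g\phi_{\Gamma_k}+O(1)$. It follows
that $\phi=\lim g^{-k}\phi_{\Gamma_k}$ exists and that
$\phi_{\Gamma_k}=g^k\phi+O(1)$. By Lemma \ref{additive},
\begin{equation}\label{column}
N\bigl(X(\Gamma_k,[j,j+1))\bigr)=g^k\phi+O(k+1)\qquad(j\in\Z).
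\end{equation}

Partition $[\lceil n/g\rceil,n)$ into $O(\log n)$ intervals
$Y=[jg^k,(j+1)g^k)$. We identify the points of the diagram in (\ref{column})
with the integers in $Y,g^{-1}Y,\dots,g^{-k}Y$. The intervals $g^{-i}Y$ and
$g^{-i}[n/g,\lceil n/g\rceil)$, for all $Y$ and all $i\ge0$, partition $(0,n)$.
Only those with $i\le\log_gn$ can contain an integer, and those not used by the
diagrams have length less than one. So the diagrams are disjoint and cover all
but $O(\log^2n)$ points of $\Lambda_n$.

Every arrow of these diagrams is an arrow of $\Lambda_n$. Conversely, consider an
arrow $s\mapsto g^ls+c$ of $\Lambda_n$ with $s\in g^{-i}Y$ and $i\le k$. If
$l\le i$, it belongs to the diagram of $Y$ unless $g^ls$ is within $b$ of an
endpoint of $g^{l-i}Y$. If $l>i$, then $n\le g^ls<n+b$. So only $O(\log^2n)$
arrows are missing. Summing (\ref{column}) over the intervals $Y$ gives
\[
\NN_n=n(1-1/g)\,\phi+O(\log^2n).
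\]
Letting $n\to\infty$ identifies $(1-1/g)\phi$ with $\NN$.

\emph{Arbitrary steps.} Fix an integer $L\ge2$. Let $q_1,\dots,q_\kappa$ be the
primes dividing some step, and put
\[
\Gamma=\{q_1^{e_1}\cdots q_\kappa^{e_\kappa}:0\le e_i<L\},\qquad
H=\max\Gamma\le e^{O(L)},\qquad\eta=1+1/H .
\]
The \emph{candidates} of $t\in[1/L,1)$ are the numbers $t/\gamma$,
$\gamma\in\Gamma$. The \emph{index} of a number $y>0$ is
$\lfloor\log_\eta y\rfloor$. Distinct elements of $\Gamma$ differ by a factor of
at least $\eta$, so the candidates of $t$ have distinct indices. All candidates
lie in $[1/(LH),1)$, so at most $e^{O(L)}$ indices occur. Order these indices
uniformly at random. Let $\chi(t)\in\Gamma$ be such that $t/\chi(t)$ is the
candidate of $t$ whose index comes first.

Call $t$ \emph{bad} if, for some $\alpha\in S$, we have $\alpha t<1$ and
$\chi(\alpha t)\ne\alpha\chi(t)$. The points $t$ and $\alpha t$ share the
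candidates $t/\gamma$ with $\gamma,\alpha\gamma\in\Gamma$. These are all but a
fraction $O(1/L)$ of the candidates of either point. If the first index among
those of both points belongs to a shared candidate, then
$\chi(\alpha t)=\alpha\chi(t)$. So each $t$ is bad with probability $O(1/L)$. We
fix an ordering for which the bad set has measure $O(1/L)$.

The function $\chi$ is right continuous and changes only at points
$\gamma\eta^i$. Thus the bad set is a union of at most $e^{O(L)}$ intervals. For
the same reason, the set of $y$ for which
\[
\Gamma(y)=\{\gamma\in\Gamma:\ \gamma y\in[1/L,1),\ \chi(\gamma y)=\gamma\}
\]
is nonempty splits into at most $e^{O(L)}$ intervals $Y_j$, on each of which
$\Gamma(y)$ is a constant set $\Gamma^{(j)}$. The intervals $\gamma Y_j$,
$\gamma\in\Gamma^{(j)}$, partition $[1/L,1)$: a point $t$ lies in $\gamma Y_j$
exactly when $\gamma=\chi(t)$ and $t/\chi(t)\in Y_j$.

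We can therefore identify the integers in $[n/L,n)$ with the points of the
disjoint union of the diagrams $X(\Gamma^{(j)},nY_j)$. Every arrow of this union
is an arrow of $\Lambda_n$. Conversely, consider an arrow $s\mapsto\alpha s+c$ of
$\Lambda_n$ such that $s/n\in\gamma Y_j$, $\gamma\in\Gamma^{(j)}$, and $s/n$ is
not bad. If $\alpha s\ge n$, then $\alpha s$ is within $b$ of $n$. Otherwise
$\alpha\gamma\in\Gamma^{(j)}$, and the arrow belongs to the union unless
$\alpha s$ is within $b$ of an endpoint of $n\alpha\gamma Y_j$. So at most
$O(n/L)+e^{O(L)}$ points and arrows are missing. Lemma \ref{additive} now gives
\[
\NN_n=n\psi_L+O(n/L+e^{CL}),\qquad \psi_L=\sum_j|Y_j|\,\phi_{\Gamma^{(j)}},
\]
with constants independent of $n$ and $L$. The function $\psi_L$ does not depend
on $n$. Letting $n\to\infty$ with $L$ fixed shows that $\psi_L=\NN+O(1/L)$. Hence
$\NN_n=n\NN+O(n/L+e^{CL})$ for all $n$ and $L$. The choice
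$L=\lfloor(\log n)/(2C)\rfloor$ completes the proof.
\end{proof}

\begin{remark}
At $\lambda=0$ the theorem gives $\rk A_n\to\rk K$. For the sequences of this
section, Theorem \ref{main}(iv) therefore yields
$\{A_n^\dagger\}\simeq K^\dagger$ with no invertibility assumption.
\end{remark}

\begin{example}
The remainder need not be $o(\log n)$. Let $A_n=T_{n,2}(1)+T_{n,2}(1)^*$. This is
the direct sum of the entry $2$, at the index $0$, and of the adjacency matrices
of the paths $r,2r,4r,\dots$ with $r$ odd. A path with $m$ vertices has rank
$2\lfloor m/2\rfloor$. So the rank of $A_n$ is $1+2v$, where $v$ counts the
integers in $[1,n-1]$ with odd $2$-adic valuation. For
$n-1=1+4+\dots+4^{k-1}$ we find
\[
v=\sum_{i\ge1}(-1)^{i-1}\Bigl\lfloor\frac{n-1}{2^i}\Bigr\rfloor
=\sum_{j=0}^{k-1}\frac{4^j-1}3=\frac{n-1-k}3 .
\]
Thus $\NN_n(0)=(n-1+2k)/3$. Theorem \ref{rate} gives $\NN(0)=1/3$, and the
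remainder $(2k-1)/3$ is of order $\log n$.
\end{example}

\section{Conclusions and future work}\label{sec:end}

Formula (\ref{old}) is the one-matrix case of a symbol calculus in which
$T_{n,\alpha}(f)$ corresponds to the kernel $fV_\alpha$. The calculus allows
different steps to be added and multiplied, and it contains the GLT calculus as
its diagonal part. Two questions remain open. We do not know whether either upper
bound in Theorem \ref{rate} is optimal, since our lower bound is only of order
$\log n$. We have also proved nothing about the eigenvalues of non-Hermitian
expressions, and it would be interesting to know when the symbol determines their
distribution.

\end{document}
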